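# The Graph Zeta Function and the Error of the Bethe Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the graph zeta function controls the error of the Bethe approximation $Z_{\rm B}$ to the partition function $Z$. Take any factor graph with finite alphabets and positive compatibility functions, and let $\zeta$ be its zeta function evaluated at the Mooij–Kappen interaction strengths. The Euler product for $\zeta$ converges exactly under the Mooij–Kappen convergence condition for Loopy Belief Propagation. Under that condition we prove $\zeta^{-1}\le Z/Z_{\rm B}\le\zeta$, and for binary variables the same with $\sqrt\zeta$. Neither statement holds with a smaller exponent. The bounds do not involve the alphabet sizes, and they extend to the free energy at arbitrary single-variable marginals. For pairwise models on simple graphs, under the same condition, we also identify the error: $Z/Z_{\rm B}$ is the square root of the matrix-weighted zeta function of Watanabe and Fukumizu, up to a remainder controlled by two-loop subgraphs and doubled cycles. As an application, on a random $d$-regular graph the expected worst-case error of $\log Z_{\rm B}$ is bounded independently of the size of the graph, for pairwise strengths at most a fixed $w<1/(d-1)$.

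## 1 Introduction

A graphical model writes a joint distribution as a product of functions, each involving a few variables. Its normalizing constant $Z$, the partition function, gives likelihoods in statistics and free energies in physics, and it is hard to compute when the factor graph has many cycles. A standard substitute is the Bethe approximation $Z_{\rm B}$, obtained by minimizing the Bethe free energy. It is exact on trees, and Loopy Belief Propagation (LBP) searches for its stationary points (Yedidia et al., 2005).

There is a good theory of when this search succeeds. Mooij and Kappen (2007) attach strengths $N$ to the factors and prove that LBP converges to a unique fixed point if a non-backtracking matrix $\mathcal M(N)$ has spectral radius below one. Watanabe and Fukumizu (2011) express the Hessian determinant of the Bethe free energy through a graph zeta function, an Euler product over the cycles of the graph. From this *Bethe–zeta formula* they derive conditions for convexity, uniqueness and stability. These results do not compare the approximation with the true model, although experiments suggest that convexity and accuracy go together (Leisenberger et al., 2024).

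Results on accuracy are more fragmentary. The loop series of Chertkov and Chernyak (2006) represents $Z/Z_{\rm B}$ exactly, with exponentially many terms. Ruozzi (2012) proves $Z\ge Z_{\rm B}$ for binary log-supermodular models. Dembo et al. (2013) obtain $\log Z$ up to $o(n)$ on locally tree-like graphs with $n$ vertices, and Chandrasekaran et al. (2011) obtain finer estimates for independent sets. Ihler (2007) bounds the errors of individual marginals.

Three works relate the error to a zeta function. Johnson et al. (2009) give an exact product over cycles for walk-summable Gaussian models. Saade et al. (2017) prove an upper bound of the form $Z\le Z_{\rm B}\sqrt\zeta$ for the zero-field Ising ferromagnet at high temperature, where all terms of the expansion are positive. Mori and Tanaka (2012) obtain a factor $\sqrt\zeta$ from the asymptotics of graph covers and propose it as a correction to $Z_{\rm B}$. We know of no earlier two-sided zeta bound for general discrete models.

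This paper asks: *how much error can the cycles of a given graph cause?* We work throughout with finite alphabets and positive compatibility functions.

Our first answer is that each prime cycle costs at most its Euler factor. On every factor graph satisfying the Mooij–Kappen condition,

$$\zeta_H(N)^{-1}\ \le\ Z/Z_{\rm B}\ \le\ \zeta_H(N),\qquad \zeta_H(N)=\det(I-\mathcal M(N))^{-1}.$$

For binary variables the exponents $\pm1$ improve to $\pm\frac12$. There is no assumption on girth, degrees, signs, external fields or alphabet sizes. Thus the matrix that certifies convergence of LBP also certifies its accuracy. A variant involving only simple cycles holds at all strengths.

Our second answer concerns pairwise models on simple graphs, again under the Mooij–Kappen condition. The zeta function of the Bethe–zeta formula, evaluated at the LBP beliefs, gives the error itself up to a two-loop remainder. This provides a non-asymptotic guarantee for the Mori–Tanaka correction. For example, on any graph with $n$ vertices and strengths at most $\beta/n$, with $\beta<1$ fixed, the corrected estimate has relative error $O(1/n)$.

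To prove the first result, we detach all factors from their variables and reattach them one incidence at a time, keeping the single-variable marginals fixed. Convex duality bounds the cost of each step by the ratio of the trace of a positive matrix to its Perron eigenvalue. That ratio is then charged to the prime cycles created by the step. Cutting and restoring edges is an idea of Choi and Darwiche (2008), and the eigenvalue description of a single cycle goes back to Weiss (2000). We also use the vertex-splitting recursion of Weitz (2006), Nair and Tetali (2007) and Gamarnik and Katz (2012).

Section 2 fixes notation. Section 3 introduces the zeta function and relates it to cycles and correlations. Section 4 presents the main results, Theorems 5 and 7. Section 5 applies them to beliefs and to several classes of graphs, and Section 6 concludes. The proof of Theorem 7 is in the appendix.

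## 2 Preliminaries

This section defines the models and the two free energies to be compared, and collects facts about positive matrices.

### 2.1 Graphical models

A *factor graph* $H$ has a finite set $V$ of variables and a finite set of factors. Each factor $\alpha$ has a set of variables, also written $\alpha$. Different factors may have the same set. An *incidence* is a pair $(i,\alpha)$ with $i\in\alpha$. We write $m$ for the number of incidences and $d_i$ for the number of factors containing $i$.

Variable $i$ takes values in a finite set $\mathcal X_i$ with at least two elements. Positive compatibility functions $\Psi_\alpha$ define

$$p(x)=\frac1Z\prod_\alpha\Psi_\alpha(x_\alpha).$$

A system of *fields* $f=(f_i)$ consists of positive functions on the sets $\mathcal X_i$. Multiplying the weight of $x$ by $\prod_i f_i(x_i)$ gives a distribution $p^f$ with partition function $Z(f)$.

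For distinct $i,j\in\alpha$, the *strength* of Mooij and Kappen (2007) is

$$N^\alpha_{ij}=\max\ \tanh\Big(\frac14\log\frac{\Psi_\alpha(a,y)\,\Psi_\alpha(a',y')}{\Psi_\alpha(a',y)\,\Psi_\alpha(a,y')}\Big)\in[0,1).$$

The maximum is over $a,a'\in\mathcal X_i$ and configurations $y,y'$ of $\alpha\setminus i$ with $y_j\ne y_j'$. Fixing the value of another variable of $\alpha$ cannot increase it. If $\alpha$ is an edge $e=ij$, the strength is symmetric and we write $N_e$ or $N_{ij}$. For the Ising factor $\exp(Jx_ix_j)$ it equals $\tanh|J|$.

### 2.2 Exact and Bethe free energies

Let $b=(b_i)$ be a family of positive probability vectors, and let $\mathcal H$ denote entropy. The exact free energy at these marginals is the convex function

$$\Gamma(b)=\min\Big\{\sum_x q(x)\log\frac{q(x)}{\prod_\alpha\Psi_\alpha(x_\alpha)}\ :\ q\text{ has marginals } b_i\Big\}.$$

Its minimum is $-\log Z$. Duality for exponential families (Wainwright and Jordan, 2008, Chapter 3) gives

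$$-\Gamma(b)=\min_f\Big\{\log Z(f)-\sum_i\langle b_i,\log f_i\rangle\Big\}.\tag{1}$$

The minimum is attained, and at a minimizer $p^f$ has marginals $b$.

Let $\Gamma_\alpha$ be the exact free energy of the model consisting of the factor $\alpha$ and its variables. The *restricted Bethe free energy* is

$$\hat F(b)=\sum_\alpha\Gamma_\alpha(b)+\sum_i(d_i-1)\mathcal H(b_i).$$

This is the usual Bethe free energy minimized over the factor beliefs, and $\log Z_{\rm B}=-\min\hat F$. The minimum is attained at the beliefs of an LBP fixed point (Yedidia et al., 2005). We study the *uniform error*

$$\mathcal E=\sup_b|\hat F(b)-\Gamma(b)|.$$

Comparing the two minima gives $|\log(Z/Z_{\rm B})|\le\mathcal E$.

### 2.3 Positive matrices

Write $\operatorname{osc}s=\max s-\min s$, and let $\delta(f,g)=\operatorname{osc}\log(f/g)$ be Hilbert's projective metric. For a positive matrix $M$ put

$$\Delta(M)=\max\log\frac{M(a,c)M(a',c')}{M(a,c')M(a',c)},\qquad \tau(M)=\tanh\frac{\Delta(M)}4 .$$

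Birkhoff (1957) proved that $\tau(M)$ is the smallest constant with $\delta(Mf,Mg)\le\tau(M)\,\delta(f,g)$ for all positive $f,g$. Hence $\tau$ is submultiplicative. It is unchanged by transposition and by rescaling rows or columns.

If $P$ is stochastic, taking $f=e^{\epsilon s}$, $g=1$ and $\epsilon\to0$ gives

$$\operatorname{osc}(Ps)\le\tau(P)\operatorname{osc}s.\tag{2}$$

Equivalently, any two rows of $P$ are within total variation distance $\tau(P)$.

The next lemma is the reason that alphabet sizes do not enter our bounds. Here $\rho$ denotes spectral radius.

**Lemma 1.** *Let $M$ be a positive square matrix with $\tau(M)\le\kappa<1$. Then*

$$\Big|\log\frac{\operatorname{tr}M}{\rho(M)}\Big|\le-2\log(1-\kappa).$$

*For $2\times2$ matrices the factor $2$ can be omitted.*

**Proof.** Normalize so that $\rho(M)=1$. Compare $(\operatorname{tr}M)^2=\sum_{a,c}M(a,a)M(c,c)$ term by term with $\operatorname{tr}M^2=\sum_{a,c}M(a,c)M(c,a)$. This gives

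$$\big|\log\operatorname{tr}M-\tfrac12\log\operatorname{tr}M^2\big|\le\tfrac12\Delta(M)\le2\operatorname{artanh}\kappa.$$

Apply this to $M,M^2,M^4,\dots$, using $\tau(M^k)\le\kappa^k$. By Perron's theorem $\operatorname{tr}M^k\to1$, so

$$|\log\operatorname{tr}M|\le2\sum_{r\ge0}2^{-r}\operatorname{artanh}(\kappa^{2^r})=2\sum_{r\ge0}\sum_{l\text{ odd}}\frac{\kappa^{2^rl}}{2^rl}=-2\log(1-\kappa).$$

In the $2\times2$ case, $M$ is diagonally conjugate to a stochastic matrix. By (2), its second eigenvalue lies in $[-\kappa,\kappa]$. Thus $1-\kappa\le\operatorname{tr}M\le1+\kappa$. ∎

## 3 Graph zeta function

We recall the zeta function of a factor graph and prove two estimates. The first bounds it from below by simple cycles. The second bounds correlations from above by paths.

### 3.1 Definition

A *non-backtracking walk* of length $k$ is a sequence $\gamma=(i_0,\alpha_1,i_1,\dots,\alpha_k,i_k)$ in which $i_{l-1},i_l$ are distinct variables of $\alpha_l$ and consecutive factors are distinct. Its weight is

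$$N(\gamma)=\prod_{l=1}^kN^{\alpha_l}_{i_{l-1}i_l}.$$

A walk of length zero has weight one. The walk is a *path* if no variable or factor is repeated. It is a *closed geodesic* if $k\ge2$, $i_k=i_0$ and $\alpha_k\ne\alpha_1$.

A *prime cycle* is a closed geodesic, taken up to rotation, that is not a repetition of a shorter one. It is *simple* if it visits no variable or factor twice. The two orientations of a cycle count separately. The zeta function is

$$\zeta_H(N)=\prod_{\mathfrak p\text{ prime}}\big(1-N(\mathfrak p)\big)^{-1}\in[1,\infty].$$

Let $\mathcal M(N)$ be the $m\times m$ matrix whose entry at $((i,\alpha),(j,\beta))$ is $N^\alpha_{ij}$ if $j\in\alpha\setminus i$ and $\beta\ne\alpha$, and zero otherwise. Expanding logarithms gives

$$\log\zeta_H(N)=\sum_{k\ge1}\frac1k\operatorname{tr}\mathcal M(N)^k.\tag{3}$$

Since the matrix is nonnegative, the product is finite exactly when $\rho(\mathcal M(N))<1$, and it then equals $\det(I-\mathcal M(N))^{-1}$. This is the condition under which Mooij and Kappen (2007) prove that LBP converges to a unique fixed point. That fixed point then yields $Z_{\rm B}$.

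### 3.2 Sorting cycles by their last incidence

Number the incidences $1,\dots,m$ in any order, and let $(i,\alpha)$ be the $r$th. Consider the simple cycles whose highest-numbered incidence is the $r$th. Let $y_r^+$ be the total weight of those that cross it from $i$ to $\alpha$, and $y_r^-$ the total weight of those that cross it from $\alpha$ to $i$.

**Lemma 2.** *If $\rho(\mathcal M(N))<1$, then all $y_r^\pm<1$ and*

$$\prod_{r=1}^m\frac1{(1-y_r^+)(1-y_r^-)}\le\zeta_H(N).$$

**Proof.** Regard the cycles counted by $y_r^+$ as letters, each read starting from $i$. A letter leaves $i$ through $\alpha$ and returns through another factor. Hence every nonempty word in these letters is a closed geodesic. Cutting the geodesic at its passages through the $r$th incidence recovers the word up to rotation. So distinct primitive cyclic words give distinct prime cycles.

A primitive cyclic word with $k$ letters and weight $z$ accounts for $k$ words with $kl$ letters, each of weight $z^l$. Therefore

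$$\sum_{\text{these }\mathfrak p}-\log(1-N(\mathfrak p))=\sum_{l\ge1}\frac{(y_r^+)^l}{l}.$$

The same holds for $y_r^-$. The $2m$ families of prime cycles are disjoint, because the highest incidence used and the direction in which it is crossed determine the family. Summing over the families proves both claims. ∎

### 3.3 A path bound for correlations

The contraction estimate of Mooij and Kappen treats a factor whose inputs are independent. In the true model the inputs are correlated, so we need the following extension with the same constants. View $\Psi_\alpha$ as a matrix with rows indexed by $x_i$ and columns indexed by configurations $y$ of $\alpha\setminus i$.

**Lemma 3.** *Let $\mu,\mu'$ be positive functions of $y$. Suppose that changing $y_j$ alone changes $s=\log(\mu/\mu')$ by at most $D_j$. Then*

$$\delta(\Psi_\alpha\mu,\Psi_\alpha\mu')\le\sum_{j\in\alpha\setminus i}N^\alpha_{ij}D_j.$$

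**Proof.** Fix $a,a'\in\mathcal X_i$ and put $\mu_t=\mu'e^{ts}$. Let $\lambda,\lambda'$ be the probability vectors proportional to $\Psi_\alpha(a,\cdot)\mu_t$ and $\Psi_\alpha(a',\cdot)\mu_t$. Choose a nonnegative measure $\pi$ on pairs $(y,y')$ with marginals $(\lambda-\lambda')_+$ and $(\lambda'-\lambda)_+$. Then

$$\frac{d}{dt}\log\frac{(\Psi_\alpha\mu_t)(a)}{(\Psi_\alpha\mu_t)(a')}=\langle\lambda-\lambda',s\rangle\le\sum_jD_j\,\pi(y_j\ne y_j').$$

It remains to show that $\pi(y_j\ne y_j')\le N^\alpha_{ij}$ and to integrate over $t\in[0,1]$.

On the support of $\pi$, put $R=\lambda(y)/\lambda'(y)>1$ and $R'=\lambda(y')/\lambda'(y')<1$. The marginals of $\pi$ give

$$\sum_{y,y'}\pi(y,y')\Big(\frac1{R-1}+\frac1{1-R'}\Big)\le\sum_y\lambda'(y)=1.$$

Since $(R-1)(1-R')\le(\sqrt R-\sqrt{R'})^2$, the expression in parentheses is at least

$$\frac{\sqrt R+\sqrt{R'}}{\sqrt R-\sqrt{R'}}=\coth\Big(\frac14\log\frac R{R'}\Big).$$

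When $y_j\ne y_j'$, this is at least $1/N^\alpha_{ij}$ by the definition of the strength. ∎

Let $g_{ij}$ be the total weight of the paths from $i$ to $j$. In particular $g_{ii}=1$.

**Proposition 4.** *For any two systems of fields and any variable $o$,*

$$\delta(p^f_o,p^{f'}_o)\le\sum_jg_{oj}\,\delta(f_j,f_j').$$

*Consequently, for $i\ne j$ and any fields, the joint law of $(x_i,x_j)$ satisfies $\tau(p^f_{ij})\le\min(g_{ij},g_{ji})$.*

**Proof.** We use induction on $|V|$. Fix $a,a'\in\mathcal X_o$, and let $\alpha_1,\dots,\alpha_d$ be the factors containing $o$. Change the value of $x_o$ from $a'$ to $a$ in one factor at a time. Telescoping gives

$$\frac{p_o^f(a)}{p_o^f(a')}=\frac{f_o(a)}{f_o(a')}\prod_{k=1}^d\frac{(\Psi_{\alpha_k}\mu_k)(a)}{(\Psi_{\alpha_k}\mu_k)(a')}.\tag{4}$$

Here $\mu_k$ is the law of $x_{\alpha_k\setminus o}$ in a model on $V\setminus o$. In that model $\alpha_k$ is removed, $\alpha_1,\dots,\alpha_{k-1}$ use the value $a$ for $x_o$, and $\alpha_{k+1},\dots,\alpha_d$ use $a'$. Define $\mu_k'$ in the same way from $f'$.

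Take $j\in\alpha_k\setminus o$ and fix the other variables of $\alpha_k\setminus o$. The oscillation of $\log(\mu_k/\mu_k')$ in $y_j$ is then the distance between two marginals at $j$ in a smaller model, whose strengths have not increased. By induction it is at most

$$D_j=\sum_\gamma N(\gamma)\,\delta(f_{\mathrm{end}(\gamma)},f'_{\mathrm{end}(\gamma)}),$$

where $\gamma$ runs over the paths from $j$ that avoid $o$ and $\alpha_k$. Apply Lemma 3 to each factor in (4). Prefixing $(o,\alpha_k)$ to these paths produces each nontrivial path from $o$ once, which proves the first claim.

Now vary only the field at $j$. Birkhoff's theorem gives $\tau(p^f_{ij})\le g_{ij}$, and transposition gives the other bound. ∎

**Remark.** Watanabe and Fukumizu (2011) use weights $W^\alpha_{ij}$, the supremum over fields of the maximal correlation between $x_i$ and $x_j$ in the single factor $\alpha$. They conjecture $W\le N$. The squared maximal correlation is an eigenvalue of the product of the two conditional expectation operators, acting modulo constants. So (2) and Proposition 4, applied to one factor, confirm the conjecture.

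## 4 Main theoretical results

Subsection 4.1 bounds the error by the zeta function of the strengths, and Subsection 4.2 shows that the constants are optimal. Subsection 4.3 evaluates the error by the zeta function of the beliefs.

### 4.1 The zeta bound

**Theorem 5.** *Consider a model with finite alphabets and positive compatibility functions on any factor graph $H$.*

1. *If $\rho(\mathcal M(N))<1$, then $\mathcal E\le\log\zeta_H(N)$. In particular,*
$$\zeta_H(N)^{-1}\le Z/Z_{\rm B}\le\zeta_H(N).$$
2. *If in addition all variables are binary, then $\mathcal E\le\frac12\log\zeta_H(N)$.*
3. *With no condition on $\rho$, if all strengths are at most $\nu<1$, then*
$$\mathcal E\le\frac1{1-\nu}\sum_{\mathfrak p\text{ simple}}N(\mathfrak p).$$

**Proof.** Fix $b$, number the incidences, and let $\nu<1$ bound the strengths. Form $H_r$ from $H$ by detaching the incidences $r+1,\dots,m$. To detach $(i,\alpha)$, give $\alpha$ a private copy of the variable $i$. Prescribe the marginal $b_i$ for every copy of $i$, and set

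$$\Phi_r=\Gamma_{H_r}(b)+\sum_{(i,\alpha)\text{ detached}}\mathcal H(b_i).$$

Then $\Phi_m=\Gamma(b)$. The graph $H_0$ consists of separate factors and isolated variables. The exact free energy is additive over components and equals $-\mathcal H(b_i)$ on an isolated variable. Hence $\Phi_0=\hat F(b)$.

Let $(i,\alpha)$ be the $r$th incidence, and let $v$ be the corresponding copy in $H_{r-1}$. The graph $H_r$ arises by identifying $v$ with $i$. Write $\Gamma'$ and $\Gamma''$ for the exact free energies on $H_{r-1}$ and $H_r$. Then

$$\Phi_{r-1}-\Phi_r=\Gamma'+\mathcal H(b_i)-\Gamma''.$$

*Upper bound for one step.* Let $f$ attain (1) on $H_{r-1}$. Under these fields, $x_v$ and $x_i$ both have law $b_i$. Let $P(a,c)$ be the conditional probability of $x_i=c$ given $x_v=a$.

On $H_r$, try the field $f_vf_i/b_i$ at $i$ and keep the other fields. The resulting partition function is $Z_{H_{r-1}}(f)\operatorname{tr}P$. So (1) gives $-\Gamma''\le-\Gamma'+\log\operatorname{tr}P-\mathcal H(b_i)$. Since $\rho(P)=1$,

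$$\Phi_{r-1}-\Phi_r\le\log\frac{\operatorname{tr}P}{\rho(P)}.\tag{5}$$

*Lower bound for one step.* Now let $f$ attain (1) on $H_r$. Use these fields on $H_{r-1}$, with the field $1$ at $v$. Let $M(a,c)$ be the total weight of the configurations with $x_v=a$ and $x_i=c$. Then $Z_{H_r}(f)=\operatorname{tr}M$.

Let $h>0$ satisfy $Mh=\rho(M)h$. On $H_{r-1}$, try the field $b_i/h$ at $v$ and the field $f_ih$ at $i$. The resulting partition function is

$$\sum_ab_i(a)\frac{(Mh)(a)}{h(a)}=\rho(M).$$

The two terms $\langle b_i,\log h\rangle$ in (1) cancel, because $v$ and $i$ have the same prescribed marginal. We obtain

$$-\Gamma'\le\log\rho(M)-\log\operatorname{tr}M-\Gamma''+\mathcal H(b_i),$$

that is,

$$\Phi_{r-1}-\Phi_r\ge\log\frac{\operatorname{tr}M}{\rho(M)}.\tag{6}$$

*Contraction coefficients.* Up to rescaling rows, both $P$ and $M$ are joint laws of $(x_v,x_i)$ on $H_{r-1}$ under some fields. A private copy belongs to only one factor, so it cannot be an interior vertex of a path. The paths from $v$ to $i$ in $H_{r-1}$ therefore correspond to the cycles counted by $y_r^+$. The paths from $i$ to $v$ correspond to those counted by $y_r^-$. By Proposition 4, both contraction coefficients are at most $\min(y_r^+,y_r^-)$.

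They are also at most $\nu$. Indeed, $v$ belongs only to $\alpha$. So, up to a constant, each entrywise ratio of rows $a$ and $a'$ is a weighted average of the numbers $\Psi_\alpha(a,y)/\Psi_\alpha(a',y)$, and any two distinct configurations $y$ differ at some variable.

Put $\kappa_r=\min(y_r^+,y_r^-,\nu)$. Lemma 1, (5) and (6) give

$$|\hat F(b)-\Gamma(b)|\le-2\sum_{r=1}^m\log(1-\kappa_r),$$

without the factor $2$ in the binary case. Lemma 2 now yields parts 1 and 2. Part 3 follows from

$$-2\log(1-\kappa_r)\le\frac{2\kappa_r}{1-\nu}\le\frac{y_r^++y_r^-}{1-\nu}.\qquad∎$$

### 4.2 Optimality of the constants

**Proposition 6.** *The inequality $|\log(Z/Z_{\rm B})|\le c\log\zeta_H(N)$ fails for some pairwise model if $c<1$, and for some binary pairwise model if $c<\frac12$.*

**Proof.** Use a single cycle of length $n\ge3$. Then $\zeta_H(N)=(1-\prod_eN_e)^{-2}$. In both examples below, the unique LBP fixed point has uniform messages.

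For the binary case, take a zero-field Ising model whose couplings have negative product. Then $Z_{\rm B}=2^n\prod_e\cosh J_e$ and

$$Z/Z_{\rm B}=1-\prod_eN_e=\zeta_H(N)^{-1/2}.$$

For the general case, take the alphabet $\mathbb Z/q\mathbb Z$, and let $[a]\in\{1,\dots,q\}$ represent $a$. Put

$$\Psi(x_l,x_{l+1})=\exp\big(-D\,[x_{l+1}-x_l]/q\big).$$

For $a\ne a'$, the function $c\mapsto[c-a]-[c-a']$ takes two values, which differ by $q$. Hence $N_e=\tanh(D/4)$, and $\log\zeta_H(N)=D+O(1)$ as $D\to\infty$.

The increments around the cycle sum to a positive multiple of $q$, so $Z\le q^ne^{-D}$. On the other hand, $Z_{\rm B}$ is the $n$th power of the row sum of $\Psi$, so $Z_{\rm B}\ge e^{-nD/q}$. Therefore

$$\liminf_{D\to\infty}\frac{|\log(Z/Z_{\rm B})|}{\log\zeta_H(N)}\ge1-\frac nq.$$

Take $q$ large. ∎

### 4.3 The zeta correction

Now let the model be *pairwise on a simple graph* $G$: there is one factor for each edge, together with arbitrary single-variable factors. Assume $\rho(\mathcal M(N))<1$, and let $b_i,b_{ij}$ be the LBP beliefs.

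Define the stochastic matrices $P_{ij}(a,c)=b_{ij}(a,c)/b_i(a)$, and let $P_\gamma$ be their product along a walk $\gamma$. For a closed walk put

$$t(\gamma)=\operatorname{tr}P_\gamma-1.$$

This number is unchanged by rotating or reversing $\gamma$.

Watanabe and Fukumizu (2011) use the matrix weights $u_{j\to i}=\operatorname{Var}_{b_i}[\phi_i]^{-1}\operatorname{Cov}_{b_{ij}}[\phi_i,\phi_j]$, where $\phi_i$ is a basis of the functions of $x_i$ modulo constants. In these bases, $u_{j\to i}$ is the matrix of $P_{ij}$ acting modulo constants. Their zeta function therefore satisfies

$$\log\zeta_G(u)=-\log\det(I-\mathcal M(u))=\sum_{\gamma\text{ closed geodesic}}\frac{t(\gamma)}{|\gamma|}.\tag{7}$$

Here $\mathcal M(u)$ is $\mathcal M(N)$ with each $N_{ij}$ replaced by the block $u_{j\to i}$. The series converges absolutely by (11) below. By the Bethe–zeta formula, $\zeta_G(u)^{-1}$ is the Hessian determinant of the Bethe free energy times explicit local factors.

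A *two-loop subgraph* is a connected subgraph with minimum degree at least two and one more edge than vertices. It is a theta graph, a figure eight, or two disjoint cycles joined by a path. Put

$$\Theta=\sum_{L\text{ two-loop}}\ \prod_{e\in L}N_e.$$

From now on, $C$ runs over the unoriented simple cycles of $G$.

**Theorem 7.** *Consider a pairwise model on a simple graph, with finite alphabets and positive compatibility functions. Suppose that all strengths are at most $\nu<1$, and that the non-backtracking walks from any one vertex have total weight at most $\chi<\infty$. There is a constant $K$, depending only on $\nu$ and $\chi$, such that*

$$\Big|\log\frac Z{Z_{\rm B}}-\sum_C\log(1+t(C))\Big|\le K\,\Theta,\tag{8}$$

$$\Big|\log\frac Z{Z_{\rm B}}-\frac12\log\zeta_G(u)\Big|\le K\Big(\Theta+\sum_CN(C)^2\Big).\tag{9}$$

A finite $\chi$ exists exactly when $\rho(\mathcal M(N))<1$. The proof, given in Appendix A, linearizes (4) around the LBP fixed point. It shows that every error in the contribution of one cycle requires a second cycle.

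## 5 Analysis of accuracy

We first apply Theorem 5 to the beliefs. We then evaluate both theorems on three classes of graphs.

### 5.1 Error of the beliefs

**Corollary 8.** *Let $b$ minimize $\hat F$, and let $\|g\|_2$ be the spectral norm of the matrix $(g_{ij})$. Then*

$$\sum_i\|b_i-p_i\|_{\rm TV}^2\le\|g\|_2\,\mathcal E.$$

**Proof.** Put $a_i=4\|b_i-p_i\|_{\rm TV}/\|g\|_2$ and $s_i=a_i\mathbf 1\{b_i>p_i\}$. Under any fields, (2) and Proposition 4 give $|\operatorname{Cov}(s_i,s_j)|\le a_ia_jg_{ij}/4$. Taylor's formula then gives

$$\log Z(e^s)\le\log Z+\sum_i\langle p_i,s_i\rangle+\frac{\|g\|_2}8\sum_ia_i^2.$$

Inserting this in (1) yields

$$\Gamma(b)+\log Z\ge\frac2{\|g\|_2}\sum_i\|b_i-p_i\|_{\rm TV}^2.$$

The left side is at most $\mathcal E+\log(Z/Z_{\rm B})\le2\mathcal E$. ∎

In the setting of Theorem 7, the matrix $g$ is symmetric with row sums at most $\chi$. The total squared error of all beliefs is then at most $\chi\log\zeta_G(N)$.

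### 5.2 Large girth and large degree

Suppose $\rho=\rho(\mathcal M(N))<1$ and every closed geodesic has length at least $k$. Then (3) and Theorem 5 give

$$\mathcal E\le\frac{m\rho^k}{k(1-\rho)}.$$

This is a discrete counterpart of the Gaussian girth bound of Johnson et al. (2009).

At the other extreme, a graph of large degree may have very many short cycles.

**Corollary 9.** *Fix $\beta<1$. For pairwise models on a simple graph with $n$ vertices, degrees at most $d$, and strengths at most $\beta/d$,*

$$Z=Z_{\rm B}\,e^{O(n/d)}\qquad\text{and}\qquad Z=Z_{\rm B}\sqrt{\zeta_G(u)}\;e^{O(n/d^2)}.$$

*The implied constants depend only on $\beta$.*

**Proof.** We may take $\nu=\beta$ and $\chi=1/(1-\beta)$. There are at most $nd^{k-1}$ closed geodesics of length $k$, and none with $k<3$. Hence $\log\zeta_G(N)=O(n/d)$ and $\sum_CN(C)^2=O(n/d^4)$.

Two-loop graphs with $k$ edges have $O(k^2)$ isomorphism types. Each has $k-1$ vertices and at most $nd^{k-2}$ embeddings. Thus $\Theta=O(n/d^2)$. Apply Theorems 5 and 7. ∎

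In this regime, LBP and one determinant give $Z$ with vanishing relative error whenever $d/\sqrt n\to\infty$. For the zero-field Ising ferromagnet, $u=N$. So on complete graphs the binary upper bound of Theorem 5 is asymptotically an equality for every $\beta<1$.

### 5.3 Random regular graphs

Cycle corrections to the Bethe formula on random graphs have been derived in physics (Lucibello et al., 2014) and proved for classes of symmetric random models (Coja-Oghlan et al., 2018). Our inequalities are deterministic, so they allow the model to be chosen after the graph is known.

**Corollary 10.** *Fix $d\ge3$ and $w\in(0,1)$, and let $G$ be a uniformly random simple $d$-regular graph on $n$ vertices. Suprema below are over all positive pairwise models on $G$ with finite alphabets and strengths at most $w$.*

1. *If $(d-1)w<1$, then*
$$\mathbb E\sup\mathcal E=O(1),\qquad \mathbb E\sup\Big|\log\frac Z{Z_{\rm B}}-\sum_C\log(1+t(C))\Big|=O(1/n).$$
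2. *If $(d-1)w>1$, then $\sup\mathcal E\ge cn$ for every $d$-regular graph, where $c=c(d,w)>0$.*

**Proof.** For part 1 we use the configuration model, which is simple with probability bounded away from zero (Bollobás, 1980). Any $k$ prescribed disjoint pairs of half-edges are matched with probability $\prod_{l<k}(nd-1-2l)^{-1}$. Moreover $(n-l)d\le nd-1-2l$ for $l\ge1$.

It follows that the expected number of oriented simple $k$-cycles is at most $2(d-1)^k/k$. Likewise, a given two-loop graph with $k\le n+1$ edges has at most $2d^2(d-1)^{k-1}/(n-1)$ copies in expectation. Multiply by $w^k$ and sum over $k$ and the $O(k^2)$ types. Then apply part 3 of Theorem 5, and apply (8) with $\chi=1+dw/(1-(d-1)w)$.

For part 2, take the zero-field Ising ferromagnet with $\tanh J=w$, and give every variable the same mean $\xi$. Then $\hat F=n\varphi(\xi)$ for an even function $\varphi$ depending only on $d$ and $w$. At $\xi=0$, each edge term $\Gamma_\alpha$ has second derivative $2/(1+w)$ and each entropy has second derivative $-1$. Thus

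$$\varphi''(0)=\frac d{1+w}-(d-1)=\frac{1-(d-1)w}{1+w}<0.$$

Choose $\xi$ with $\varphi(\xi)<\varphi(0)$. The function $\Gamma$ is convex and even in $\xi$, so $\Gamma(\xi)\ge\Gamma(0)$. Hence $2\mathcal E\ge n(\varphi(0)-\varphi(\xi))$. ∎

The worst-case uniform error therefore passes from bounded to linear at $w=1/(d-1)$, the first pole of the zeta function. Part 2 concerns $\mathcal E$ and makes no claim about $Z/Z_{\rm B}$.

## 6 Summary and discussions

The Bethe–zeta formula describes the curvature of the Bethe free energy. We have shown that the zeta function also measures its distance from the exact free energy. For positive discrete models under the Mooij–Kappen condition, the zeta function of the strengths bounds the error, with optimal constants. For pairwise models on simple graphs, the zeta function of the beliefs evaluates the error up to two-loop subgraphs and doubled cycles.

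### 6.1 Path forward

For factors with three or more variables, we do not know whether Theorem 5 remains true with the smaller weights $W$ of Watanabe and Fukumizu. Our proof needs Lemma 3 for correlated inputs, whereas $W$ is defined through independent ones. Extending Theorem 7 to such factors raises a similar difficulty.

The strengths also ignore two effects that can make the approximation better: cancellation between signs, and strong external fields. A bound sensitive to these effects could remain useful past the first pole and for models with hard constraints. Inequalities (5) and (6) need no assumption on the strengths, so they are a possible starting point.

## Appendix A. Proof of Theorem 7

Throughout, $K$ denotes constants depending only on $\nu$ and $\chi$. For a matrix $Q$ with constant row sums, let $\|Q\|$ be the least constant with $\operatorname{osc}(Qs)\le\|Q\|\operatorname{osc}s$. This is a submultiplicative seminorm.

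### A.1 Adding one edge at a time

Put $\psi_{ij}=b_{ij}/(b_ib_j)$. This matrix differs from $\Psi_{ij}$ by a rescaling of rows and columns. So $\tau(\psi_{ij})=N_{ij}$, and $\|P_\gamma\|\le N(\gamma)$ by (2).

The $b$-weighted average of every row and every column of $\psi_{ij}$ is one. The entrywise ratio of two rows therefore takes values on both sides of one, and lies in $[e^{-\Delta},e^\Delta]$ with $\Delta=\Delta(\Psi_{ij})$. Averaging over one of the two rows shows that $\psi_{ij}$ lies in the same interval. Hence

$$\psi_e\ge1/K,\qquad|\psi_e-1|\le KN_e,\qquad\operatorname{osc}\log\psi_e\le K_0N_e,$$

where $K_0$ depends only on $\nu$.

At an LBP fixed point, $\prod_\alpha\Psi_\alpha=Z_{\rm B}\prod_ib_i\prod_e\psi_e$ (Wainwright et al., 2003; Chertkov and Chernyak, 2006). Order the edges. Let $G_e$ be the spanning subgraph formed by the edges preceding $e$, and let $q^e\propto\prod_ib_i\prod_{e'<e}\psi_{e'}$. Telescoping gives

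$$Z/Z_{\rm B}=\prod_e\mathbb E_{q^e}\psi_e.\tag{10}$$

Fix $e=ij$ and put $r_a=\psi_{ij}(a,\cdot)-1$. For a matrix $Q$ on $\mathcal X_i\times\mathcal X_j$ with constant row sums, define

$$T(Q)=\sum_ab_i(a)\,(Qr_a)(a).$$

Since $\sum_ab_i(a)r_a=0$, we may subtract $(Qr_a)(a_0)$ from $(Qr_a)(a)$ in this sum, for any fixed $a_0$. Thus $|T(Q)|\le KN_e\|Q\|$.

If $\gamma$ is a walk from $i$ to $j$, then $T(P_\gamma)=t(\gamma e)$, where $\gamma e$ is the closed walk completed by $e$. Also, $1+t(\gamma e)$ is an average of entries of $\psi_e$. So every closed walk $\gamma$ of positive length satisfies

$$|t(\gamma)|\le KN(\gamma),\qquad 1+t(\gamma)\ge1/K.\tag{11}$$

### A.2 Linearization along paths

In this subsection and the next, $e=ij$ is fixed, $q=q^e$, and all walks lie in $G_e$. We set $N_{vv'}=0$ if $vv'$ is not an edge of $G_e$, while $N_e$ keeps its meaning.

A *lasso* is a non-backtracking walk whose vertices are distinct, except that the last repeats an earlier one. For a path $\eta=(i_0,\dots,i_k)$, let $\ell(\eta)$ be the sum of $N(\omega)$ over the continuations $\omega$ for which $\eta\omega$ is a lasso. Splitting on the first step gives

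$$\ell(\eta)=\sum_{l\le k-2}N_{i_li_k}+\sum_{v\notin\eta}N_{i_kv}\,\ell(\eta v).\tag{12}$$

An *$\eta$-model* is obtained from $q$ as follows. Delete $i_0,\dots,i_{k-1}$ and drop the edge $i_{k-1}i_k$. Replace every other edge from a deleted vertex $i_l$ to a surviving vertex $v$ by a field $\psi_{i_lv}(z,\cdot)$. The state $z$ may be chosen separately for each edge. For $k=0$, the only $\eta$-model is $q$.

**Lemma 11.** *In any $\eta$-model, the marginal $\mu$ at $o=i_k$ satisfies*

$$\delta(\mu,b_o)\le K_0\,\ell(\eta).$$

*If $j$ has not been deleted, the conditional law $Q$ of $x_j$ given $x_o$ satisfies*

$$\Big\|Q-\sum_\gamma P_\gamma\Big\|\le2K_0\sum_\gamma N(\gamma)\sum_{\eta'}\ell(\eta').$$

*Here $\gamma$ runs over the paths from $o$ to $j$ that avoid the deleted vertices, and $\eta'$ runs over the initial segments of $\eta\gamma$ strictly longer than $\eta$.*

**Proof.** We use induction on the number of surviving vertices. Fix $a,a'\in\mathcal X_o$, and let $h$ be the product of the added fields at $o$. Equation (4) reads

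$$\frac{\mu(a)}{\mu(a')}=\frac{b_o(a)h(a)}{b_o(a')h(a')}\prod_v\frac{(\psi_{ov}\mu^v)(a)}{(\psi_{ov}\mu^v)(a')}.\tag{13}$$

The product is over the surviving neighbours $v$ of $o$, and $\mu^v$ is the marginal at $v$ of an $\eta v$-model depending on $a,a'$.

We have $\operatorname{osc}\log h\le K_0\sum_{l\le k-2}N_{i_lo}$. Since $\psi_{ov}b_v=1$, we also have $\delta(\psi_{ov}\mu^v,1)\le N_{ov}\,\delta(\mu^v,b_v)$. The first claim follows from induction and (12).

The second claim is trivial if $o=j$. Otherwise, add a field $e^{\epsilon s}$ at $j$ and differentiate the logarithm of (13) at $\epsilon=0$. This gives

$$(Qs)(a)-(Qs)(a')=\sum_v\big[(P^vQ^vs)(a)-(P^vQ^vs)(a')\big].$$

Here $Q^v$ is the conditional law of $x_j$ given $x_v$ in the $\eta v$-model, and $P^v$ is the stochastic matrix with rows proportional to $\psi_{ov}(a,\cdot)\mu^v$.

By (2), $\|P^v\|\le N_{ov}$. We claim also that

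$$\|P^v-P_{ov}\|\le2N_{ov}\,\delta(\mu^v,b_v)\le2K_0N_{ov}\,\ell(\eta v).$$

To see this, put $\sigma=\log(\mu^v/b_v)$ and replace $\mu^v$ by $b_ve^{\theta\sigma}$, with $\theta\in[0,1]$. The $\theta$-derivative of the difference between the expectations of a function $s'$ under two rows is the difference between its covariances with $\sigma$ under those rows. Each covariance is the expectation of $\frac12(s'(c)-s'(c'))(\sigma(c)-\sigma(c'))$ over two independent samples. That function has oscillation at most $\operatorname{osc}s'\cdot\operatorname{osc}\sigma$, and the two product laws are within total variation distance $2N_{ov}$. Integrating over $\theta$ proves the claim.

Let $\Sigma^v$ be the sum of $P_\gamma$ over the paths from $v$ to $j$ that avoid $\eta$. Its seminorm is at most the total weight of those paths. Write

$$P^vQ^v-P_{ov}\Sigma^v=P^v(Q^v-\Sigma^v)+(P^v-P_{ov})\Sigma^v.$$

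Bound the first term by induction and the second by the claim. Summing over $v$ gives the stated bound, uniformly in $a,a'$. ∎

Now let $Q$ be the conditional law of $x_j$ given $x_i$ under $q$. Since $\langle b_j,r_a\rangle=0$,

$$\mathbb E_q\psi_e-1=T(Q)+\sum_a\big(q_i(a)-b_i(a)\big)\,\big\langle Q(a,\cdot)-b_j,\ r_a\big\rangle.$$

By Lemma 11, $\|q_i-b_i\|_{\rm TV}\le K\ell(i)$, and similarly at $j$. Each row of $Q$ is within total variation distance $\|Q\|$ of $q_j$. By Proposition 4, $\|Q\|\le\sum_\gamma N(\gamma)$, where from here on $\gamma$ runs over the paths from $i$ to $j$. Applying Lemma 11 also to $T(Q)$, we obtain

$$\Big|\mathbb E_q\psi_e-1-\sum_\gamma t(\gamma e)\Big|\le K(A_1+A_2),\tag{14}$$

where

$$A_1=N_e\,\ell(i)\,\ell(j),\qquad A_2=N_e\sum_\gamma N(\gamma)\sum_\eta\ell(\eta).$$

In $A_2$, the inner sum is over all initial segments $\eta$ of $\gamma$, including the one of length zero. We will also need

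$$A_3=N_e\sum_{\gamma\ne\gamma'}N(\gamma)N(\gamma').$$

### A.3 Counting two-loop subgraphs

Let $\Theta_e$ be the total weight of the two-loop subgraphs whose last edge is $e$, so that $\sum_e\Theta_e=\Theta$.

**Lemma 12.** $A_1+A_2+A_3\le K\Theta_e$.

**Proof.** An *ear* of a simple cycle $C$ is a non-backtracking walk that starts on $C$ with an edge outside $C$, and stops the first time it reaches a vertex of $C$ or one of its own earlier vertices. Its edges are distinct and lie outside $C$. Together with $C$ they form a two-loop subgraph. Each two-loop subgraph arises from at most six pairs consisting of a cycle and an ear.

For $A_2$, put $C=\gamma e$. A continuation counted by $\ell(\eta)$ follows $\gamma$ for zero or more steps. It cannot use $e$, so it must then take an edge outside $C$. It completes an ear no later than its last step. Given $C$ and the ear, the possible parts before the ear have total weight at most $\chi$, and so do the possible parts after it. Hence $A_2\le6\chi^2\Theta_e$.

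For $A_3$, the path $\gamma'$ follows $\gamma$, leaves it, and completes an ear by the time it reaches $j$. The same bound follows.

For $A_1$, take a lasso $\omega$ from $i$ and a lasso $\omega'$ from $j$. Stop $\omega'$ the first time it is at a vertex of $\omega$, possibly at time zero. If this never happens, keep all of $\omega'$. The stopped walk, $\omega$ and $e$ have distinct edges and form a two-loop subgraph. The possible discarded parts have total weight at most $\chi$.

A two-loop subgraph has at most two vertices of degree above two, and its degrees are at most four. Each of the two walks leaves any vertex at most once. So a given subgraph arises from a bounded number of such pairs of walks, and $A_1\le K\Theta_e$. ∎

### A.4 Conclusion

By (11), $\sum_\gamma|t(\gamma e)|\le K$ and each $1+t(\gamma e)\ge1/K$. Hence the product $\Pi_e=\prod_\gamma(1+t(\gamma e))$ satisfies

$$\Pi_e\ge1/K,\qquad\Big|\Pi_e-1-\sum_\gamma t(\gamma e)\Big|\le KA_3.$$

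Also $\mathbb E_{q^e}\psi_e\ge1/K$. With (14) and Lemma 12, this gives

$$|\log\mathbb E_{q^e}\psi_e-\log\Pi_e|\le K\Theta_e.$$

Every unoriented simple cycle appears exactly once among the factors of the $\Pi_e$, namely at its last edge. Summing over $e$ and using (10) proves (8).

To prove (9), group the terms of (7) into rotation classes. The class of $\gamma$ contributes $t(\gamma)$ with a coefficient at most one. There are three kinds of class.

The simple cycles, in their two orientations, contribute $2\sum_Ct(C)$. By (11), their proper repetitions contribute at most $K\sum_CN(C)^2$ in absolute value.

Take any other closed geodesic and follow it periodically. The first repeated vertex completes a turn around a simple cycle $C$. The walk does not stay on $C$ forever, so some full turn around $C$ is immediately followed by an edge outside $C$. Start the geodesic at that turn. It then consists of the turn, an ear of $C$, and a remaining non-backtracking walk. The cycle and the ear determine the turn up to orientation, and the remaining walks have total weight at most $\chi$. By (11), these classes contribute at most $K\Theta$ in absolute value.

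Finally, (11) gives $|\log(1+t(C))-t(C)|\le KN(C)^2$. Combining these estimates with (8) proves (9). ∎
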